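# Sharp Sample Complexity of Robust Gaussian Classification under Arbitrary Additive Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian mixture model with unknown mean and covariance, Dan, Wei and Ravikumar (2020) showed that robustness to a symmetric convex set of perturbations can be learned at the rate $d/n$ of standard discriminant analysis. For non-convex sets, such as sparse attacks, the general method is to learn the whole distribution, which takes order $d^2$ samples. We show that the correct worst-case order is $d^{3/2}$. For every closed perturbation set, we construct a classifier whose robust risk exceeds that of the best measurable classifier by $O((d^{3/2}/n)^{1/3})$. Conversely, suppose the adversary alters a constant fraction of the coordinates. Then every learner with $cd^{3/2}$ samples has robust risk at least 49% on some instance where 1% is achievable and standard classification needs no training. Two further results explain the exponent. Order $d$ samples suffice to compete with an oracle that faces slightly more noise, while order $d^2$ samples are necessary once the adversary may mirror the input.

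## 1 Introduction

How much additional data does adversarial robustness cost? Schmidt et al. (2018) posed this question for a mixture of two Gaussians and found instances where robust learning is much more expensive than standard learning. Dan, Wei and Ravikumar (2020) studied the minimax version, with an arbitrary unknown covariance matrix and an arbitrary symmetric convex perturbation set. Their plug-in classifier has excess risk of order $d/n$, as in the absence of an adversary. So although the model has order $d^2$ parameters, order $d$ samples are enough.

Their analysis rests on the fact that the optimal classifier against a convex adversary is linear. Many common threat models are not convex. Examples include sparse attacks (Croce and Hein, 2019), patches (Brown et al., 2017) and unions of norm balls (Tramèr and Boneh, 2019). For such sets the optimal classifier has no known general form and may depend on the entire covariance matrix. Two outcomes seem plausible: robustness remains free in the minimax sense, or it becomes as hard as density estimation.

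We prove that neither is the case. Over all additive adversaries, the worst-case sample complexity is $\Theta(d^{3/2})$. Informally, not knowing the covariance acts like multiplying the noise variance by $1+d/n$. A non-convex adversary can exploit a relative change in variance of order $d^{-1/2}$, and no adversary can exploit a smaller one. The two scales meet at $n=d^{3/2}$.

### 1.1 Our contributions

- For every closed perturbation set, we give an estimator with excess robust risk $O(\sqrt d\,n^{-1/3})$, uniformly over all means and covariances (Theorem 3.1). The set need not be convex, symmetric or bounded.
- We show that $k$-sparse attacks require $\Omega(d\sqrt k)$ samples, even when the mean is known (Theorem 4.1). For $k$ proportional to $d$ this matches the upper bound, with no logarithmic gap.
- For every additive adversary, we show that $O(d)$ samples suffice to match the optimal risk at a slightly larger noise level (Theorem 5.1).
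- We show that additivity is essential: a single mirror flip raises the sample complexity to $\Theta(d^2)$ (Proposition 5.2).

To our knowledge, the best previous bounds for general perturbation sets were $\Omega(d)$ and $O(d^2)$.

### 1.2 Other related works

Bhagoji et al. (2019) characterized the optimal robust risk by optimal transport and solved the Gaussian model for convex adversaries. Dobriban et al. (2020) and Javanmard and Soltanolkotabi (2020) studied tradeoffs and adversarial training in this model for norm balls. For sparse attacks, Delgosha et al. (2021) analyzed the optimal risk with known parameters, and Delgosha et al. (2024) proved generalization bounds for truncated linear classifiers.

Distribution-free results such as those of Montasser et al. (2019) allow general adversaries, but compete with a class of finite VC dimension. Zhang et al. (2026) obtain minimax rates over nonparametric smoothness classes. The observation that learning the distribution suffices for robust learning appears in Bubeck et al. (2018).

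Our proofs borrow several ideas. Adding noise to the input is the basis of randomized smoothing (Cohen et al., 2019). Including the test point in the fit is familiar from conformal prediction (Vovk et al., 2005). Axelrod et al. (2022) used sufficiency to show that generating one more Gaussian sample is much cheaper than learning the distribution; see also Ghazi et al. (2023). Theorem 5.1 is in that spirit.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $\operatorname{sym}M=(M+M^T)/2$. Symmetric matrices carry the Frobenius inner product. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Total variation distance is denoted $\mathrm{TV}$. The letters $c,C$ denote positive universal constants that may change from line to line.

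## 2 Preliminaries

**Conditional Gaussian Model.** The label $y$ is uniform on $\{\pm1\}$, and $x=y\mu+G$ with independent noise $G\sim\mathcal N(0,\Sigma)$. Both $\mu\in\mathbb R^d$ and $\Sigma\succ0$ are unknown. The learner sees $n$ independent copies of $(x,y)$ and may use internal randomness.

Let $\hat\mu=\frac1n\sum_i y_ix_i$. Orthonormal contrasts of the vectors $y_ix_i$ give $n-1$ independent $\mathcal N(0,\Sigma)$ vectors that are independent of $\hat\mu$. From these we form two independent sample covariance matrices $\hat\Sigma_0,\hat\Sigma_1$, each based on
$$m=\lfloor (n-1)/2\rfloor$$
vectors.

**Adversarially Robust Classification.** An *additive adversary* is a nonempty closed set $B\subseteq\mathbb R^d$, known to the learner. For a Borel classifier $f:\mathbb R^d\to\{\pm1\}$, define
$$\ell(f;x,y)=\mathbb I\{\exists b\in B:\ f(x+b)\ne y\},\qquad R_{\mu,\Sigma}(f)=\mathbb E\,\ell(f;x,y),\qquad R^*_{\mu,\Sigma}=\inf_f R_{\mu,\Sigma}(f).$$
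The set where the loss equals one is analytic, so the expectation is well defined. For every $f$,
$$|R_{\mu,\Sigma}(f)-R_{\mu',\Sigma'}(f)|\le \mathrm{TV}\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big).\tag{1}$$

**Robust Bayes Optimal Classifier.** For symmetric convex $B$, the results of Bhagoji et al. (2019), as restated in Dan et al. (2020, Theorem 2.1), give
$$R^*_{\mu,\Sigma}=\bar\Phi\Big(\min_{b\in B}|\Sigma^{-1/2}(\mu-b)|\Big).\tag{2}$$
We will not need a formula for general $B$. We only fix *oracle classifiers* $f_{\mu,\Sigma}$ satisfying
$$R_{\mu,\Sigma}(f_{\mu,\Sigma})\le R^*_{\mu,\Sigma}+1/n.$$
By (1), they can be chosen constant on each cell of a countable Borel partition of the parameter space. Hence they depend measurably on the parameters.

**Definition 2.1.** The minimax excess risk and the sample complexity of $B$ are
$$\mathcal M_n(B)=\inf_{\hat f}\sup_{\mu,\Sigma}\big[\mathbb E R_{\mu,\Sigma}(\hat f)-R^*_{\mu,\Sigma}\big],\qquad n_\delta(B)=\min\{n:\mathcal M_n(B)\le\delta\}.$$

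By (1) and Lemma 6.1(a) below, the plug-in classifier $f_{\hat\mu,\hat\Sigma_1}$ gives
$$\mathcal M_n(B)\le Cd/\sqrt n.\tag{3}$$
If $\Sigma$ is known, the same argument bounds the excess risk of $f_{\hat\mu,\Sigma}$ by $C\sqrt{d/n}$. Any cost beyond order $d$ must therefore come from the covariance.

## 3 An Estimator and Risk Upper Bound

An attacked input may have two explanations: label $+1$ with noise $g$, or label $-1$ with noise $g'$. Our estimator attaches a random experiment to every such pair.

Set
$$s=m^{-1/3},\qquad \beta=\sqrt{2/m},\qquad \rho=\sqrt d\,m^{-1/3},\qquad D=\{g:|g|\le2\sqrt d\},$$
and suppose that $\rho\le1/12$. Let $\eta\sim\mathcal N(0,I)$, and let $W'$ be an independent $d\times d$ standard Gaussian matrix. For $g,g'\in D$, define
$$h=\frac{\beta(g+g')}{\sqrt s},\qquad W=\eta h^T+W'(I-hh^T)^{1/2},\qquad Y_{g,g'}=\operatorname{sym}\big(W-\beta g g'^T\big).\tag{4}$$
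Here $|h|\le 4\sqrt2\,\rho\le1/2$. The construction is symmetric: $Y_{g,g'}=Y_{g',g}$.

For a symmetric matrix $Z$, let $\bar Z$ be obtained by clipping the eigenvalues of $Z$ to $[1/2,3/2]$, and put
$$K(Z)=(2I-\bar Z)^{-1}.$$

> **Algorithm 1.** A classifier for an arbitrary additive adversary
>
> **Input:** Data $\{(x_i,y_i)\}_{i=1}^n$ and the set $B$.
>
> **Step 1:** Change coordinates by $x\mapsto\hat\Sigma_0^{-1/2}x$. Express $\hat\mu$, $B$ and the oracle classifiers in the new coordinates, and let $S$ be the transformed $\hat\Sigma_1$.
>
> **Step 2:** For $y=\pm1$ and $g\in D$, define
> $$L_y(Z,x)=\ell\big(f_{\hat\mu,K(Z)};\,y\hat\mu+x,\,y\big),\qquad u_y(g)=\max_{g'\in D}\ \mathbb E_{\eta,W'}\,L_y\big(S+\beta Y_{g,g'},\ g+\sqrt s\,\eta\big).$$
>
> **Step 3:** Draw $\tau$ uniformly from $(0,1)$.
>
> **Output:** The classifier $\hat f$ that equals $+1$ on $\hat\mu+\{g\in D:u_{+1}(g)\le\tau\}+B$, and $-1$ elsewhere.

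We run Algorithm 1 when $\rho\le1/12$ and $m\le d^3$. If $\rho>1/12$ we output a constant classifier. In the remaining case we use the plug-in classifier.

**Theorem 3.1.** *For every $n,d\ge1$, every nonempty closed $B\subseteq\mathbb R^d$, and all $\mu$ and $\Sigma\succ0$, this estimator satisfies*
$$\mathbb E R_{\mu,\Sigma}(\hat f)-R^*_{\mu,\Sigma}\le C\Big(\frac{d^{3/2}}{n}\Big)^{1/3}.$$

When $d^{3/2}\ll n\ll d^2$, the fitted Gaussian is nearly singular with respect to the true one. Nevertheless, the optimal robust risk is attainable against any given additive adversary.

The theorem is a statistical result. We do not claim that Algorithm 1 is computationally efficient, or that the exponent $1/3$ is optimal.

**Comparisons to Dan et al. (2020).** For symmetric convex $B$, their estimator is efficient and converges faster. Their proof expands the closed-form risk of a linear classifier. Theorem 3.1 uses no property of the optimal classifier. Its only structural input is that an additive attack commutes with translations.

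**Proof Sketch.** The details are in Section 6.1.

**Step 1: A noisy view of the test noise would suffice.** Suppose the learner were shown $\beta GG^T+\Gamma$, where $G$ is the clean noise of the test point and $\Gamma$ is a symmetric Gaussian matrix. It could then insert $G$ into its covariance estimate and form $Z=S+\beta\Gamma+\beta^2GG^T$. This statistic is nearly sufficient: given $Z$, the law of $G$ is close to $\mathcal N(0,K(Z))$, whatever $\Sigma$ is. So the oracle classifier for $K(Z)$ would be nearly optimal.

**Step 2: The view can be simulated.** If $g$ is the true noise and $X=g+\sqrt s\,\eta$, then $\mathbb E[\eta\mid X]\approx\sqrt s\,X$. This correlation contributes approximately $\beta g(g+g')^T$ to $W$, so $Y_{g,g'}$ resembles a noisy view of $\beta gg^T$. If $g'$ is the true noise, the same matrix resembles a noisy view of $\beta g'g'^T$. One experiment thus serves both explanations.

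The difficulty is that the false explanation can depend arbitrarily on the true one. Lemma 6.2 shows that this dependence is almost invisible in $W$, with no loss in the dimension.

## 4 Minimax Lower Bounds

The worst case is attained by a standard threat model. For an integer $k$ and $\varepsilon\in(0,\infty]$, let
$$B_{k,\varepsilon}=\{b:\|b\|_0\le k,\ \|b\|_\infty\le\varepsilon\}.$$

**Theorem 4.1.** *For every $\delta\in(0,1/4)$ there are $c_\delta>0$ and $k_\delta$ with the following property. Let $k_\delta\le k\le d/12$, $B=B_{k,\varepsilon}$ and $n\le c_\delta d\sqrt k$. There is a fixed $\mu$ such that, for every learner $\hat f$, some $\Sigma\succ0$ satisfies*
$$R^*_{\mu,\Sigma}\le\delta\qquad\text{and}\qquad \mathbb E R_{\mu,\Sigma}(\hat f)\ge\tfrac12-\delta.$$
*On the same instance, the fixed classifier $\operatorname{sgn}(\mu^Tx)$ has standard error at most $\delta$.*

Taking $k=\lfloor d/12\rfloor$ and combining with Theorem 3.1 gives our main conclusion.

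**Corollary 4.2.** *For every $\delta\in(0,1/2)$ there is $c'_\delta>0$ such that, for all sufficiently large $d$,*
$$c'_\delta\, d^{3/2}\ \le\ \sup_{B}\,n_\delta(B)\ \le\ C\delta^{-3}d^{3/2}.$$

**Comparisons to Schmidt et al. (2018) and Bhagoji et al. (2019).** We follow these works in combining a Gaussian prior with an attack on the posterior predictive distribution. Their prior is on the mean, and the covariance is known. As noted after (3), such a construction cannot force more than order $d$ samples. Our prior is on order $kd$ correlations between features, and it separates the minimax sample complexities of robust and standard learning.

**Proof Sketch.** The details are in Section 6.2.

**Step 1: Unknown correlations inflate the noise.** Part of the noise in $4k$ informative coordinates can be predicted from the other coordinates, which we protect with an error-correcting code. An oracle removes the predictable part. A learner must estimate the regression coefficients and is left with variance larger by a factor $1+\Omega(d/n)$.

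**Step 2: Sparse attacks have a sharp threshold.** We choose the signal so that majority vote just withstands the attack. Increasing the variance by a factor $1+C/\sqrt k$ then lets the adversary make the two classes nearly indistinguishable.

## 5 Comparing Adversarial and Standard Rates

The hard instances of Theorem 4.1 lie near a threshold in the noise level. The next result shows that this is the only way an additive adversary can force more than order $d$ samples.

Given $t>0$, put $K=(1+5t)\hat\Sigma_0$ and draw $\xi\sim\mathcal N(0,K-\hat\Sigma_1)$. If this matrix is not positive semidefinite, set $\xi=0$. Define $\hat f_t(x)=f_{\hat\mu,K}(x+\xi)$.

**Theorem 5.1.** *For every additive adversary, all $\mu,\Sigma$, and $C\sqrt{d/n}\le t\le1/10$,*
$$\mathbb E R_{\mu,\Sigma}(\hat f_t)\le R^*_{\mu,(1+7t)\Sigma}+C\sqrt{d/n}+Ce^{-cnt^2}.$$

For symmetric convex $B$, formula (2) gives $R^*_{\mu,(1+7t)\Sigma}\le R^*_{\mu,\Sigma}+Ct$. We then recover the linear sample complexity of Dan et al. (2020). For general $B$, inequality (1) bounds this difference only by $Ct\sqrt d$, which leads back to $d^2$ samples. Thus Theorem 5.1 does not replace Theorem 3.1.

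Finally, consider adversaries that replace $x$ by a point of an input-dependent set $N(x)$ with closed graph. Inequalities (1) and (3) still hold, and now (3) has the right dependence on $d$.

**Proposition 5.2.** *Let $J$ reverse the order of the coordinates, and let $N(x)=\{x,Jx\}$. For every $\delta>0$ there is $c_\delta>0$ such that, for large $d$ and $n\le c_\delta d^2$, the minimax excess risk is at least $1/2-\delta$.*

The table gives the order of the worst-case sample complexity in each class, at fixed accuracy. The lower bounds of order $d$ hold already without an adversary (Appendix B).

| Class of adversaries | $\Sigma$ known | $\Sigma$ unknown |
|---|---|---|
| None, or additive and symmetric convex | $d$ | $d$ |
| Additive | $d$ | $d^{3/2}$ |
| Input-dependent | $d$ | $d^2$ |

## 6 Proofs and further details

### 6.1 Proof of Theorem 3.1

We first collect the standard facts that we use.

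**Lemma 6.1.**

*(a) (Pinsker's inequality; Devroye et al., 2018.) For $\Sigma,\Sigma'\succ0$,*
$$\mathrm{TV}\big(\mathcal N(a,\Sigma),\mathcal N(a',\Sigma')\big)\le\tfrac12|\Sigma^{-1/2}(a-a')|+\tfrac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F.$$

*(b) (Wainwright, 2019, Chapter 6; Halko et al., 2011, Proposition 10.4.) A standard Gaussian $p\times q$ matrix has operator norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$. If $S_0$ is the sample covariance of $m\ge2d+20$ standard Gaussian vectors, then*
$$\mathbb E\|S_0-I\|^8\le C(d/m)^4,\qquad \mathbb E\|S_0^{-1}\|^4\le C,$$
*and $\mathbb P(\|S_0-I\|>t)\le2e^{-cmt^2}$ for $C\sqrt{d/m}\le t\le1$.*

*(c) (Gross, 1975, combined with Pinsker's inequality.) For a smooth positive density $q$ and $K\succ0$,*
$$\mathrm{TV}\big(q,\mathcal N(0,K)\big)^2\le\tfrac14\|K\|\int|\nabla\log q(x)+K^{-1}x|^2q(x)\,dx.$$

The next lemma is the key estimate. If $h$ is constant, the matrix $W$ in its statement is exactly standard Gaussian. The lemma says that this remains nearly true when $h$ is chosen after seeing $\eta$.

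**Lemma 6.2.** *Let $\eta\sim\mathcal N(0,I_d)$, and let $h=h(\eta)\in\mathbb R^d$ be any measurable function with $|h|\le\epsilon\le1/2$. Let $W'$ be an independent standard Gaussian matrix, and put*
$$W=\eta h^T+W'(I-hh^T)^{1/2}.$$
*Then the law of $W$ is within total variation distance $\epsilon$ of the law of $W'$.*

*Proof.* Let $H_\alpha$ denote the product Hermite polynomials, with squared norm $\alpha!$ under the standard Gaussian measure. For every matrix $T$,
$$\mathbb E\big[e^{\langle T,W\rangle-\|T\|_F^2/2}\,\big|\,\eta\big]=e^{\langle\eta,Th\rangle-|Th|^2/2}.$$
Let $\alpha\in\mathbb N^{d\times d}$ have row sums $a\in\mathbb N^d$ and column sums $b\in\mathbb N^d$. Comparing the coefficients of $T^\alpha$ gives
$$\mathbb E[H_\alpha(W)\mid\eta]=h^bH_a(\eta).$$

Suppose that $a$ and $b$ both have total degree $j$. The sum of $1/\alpha!$ over all $\alpha$ with these row and column sums equals $j!/(a!\,b!)$. Indeed, both quantities are the coefficient of $v^aw^b$ in $\exp\big((\sum_iv_i)(\sum_iw_i)\big)$. Therefore
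$$\begin{aligned}
\sum_\alpha\frac{(\mathbb EH_\alpha(W))^2}{\alpha!}
&=\sum_{j\ge0}\ \sum_{\deg b=j}\frac{j!}{b!}\sum_{\deg a=j}\frac{(\mathbb E[h^bH_a(\eta)])^2}{a!}\\
&\le\sum_{j\ge0}\ \sum_{\deg b=j}\frac{j!}{b!}\,\mathbb E h^{2b}
=\sum_{j\ge0}\mathbb E|h|^{2j}\le\frac1{1-\epsilon^2}.
\end{aligned}$$
The first inequality is Bessel's inequality for the function $\eta\mapsto h(\eta)^b$.

It follows that $\psi=\sum_\alpha\mathbb E[H_\alpha(W)]H_\alpha/\alpha!$ belongs to Gaussian $L^2$, and that $\|\psi-1\|_2^2\le\epsilon^2/(1-\epsilon^2)$. The signed measure with Gaussian density $\psi$ has the same moments as $W$. Both measures have exponential moments of all orders, so they coincide. The total variation distance is thus at most $\frac12\|\psi-1\|_2\le\epsilon$. ∎

In the next two lemmas we assume that $\rho\le1/12$, which implies $m\ge2d+20$. We take $G\sim\mathcal N(0,\Sigma)$ with
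$$\theta:=\|\Sigma-I\|\le1/2,$$
and we let $\Gamma$ be the symmetric part of an independent standard Gaussian matrix.

**Lemma 6.3 (Simulation).** *Let $F(Y,x)\in[0,1]$ be Lebesgue measurable, and for $g\in D$ put*
$$u(g)=\max_{g'\in D}\mathbb E F(Y_{g,g'},\,g+\sqrt s\,\eta).$$
*Then $u$ is continuous, and*
$$\mathbb E\big[u(G)\,\mathbb I\{G\in D\}\big]\le\mathbb E F(\Gamma+\beta GG^T,\,G)+C(\rho+\sqrt d\,\theta^2).$$

*Proof.* The pair $(Y_{g,g'},g+\sqrt s\,\eta)$ is a nondegenerate Gaussian vector whose parameters are continuous in $(g,g')$. So the expectation defining $u$ is continuous on $D\times D$. Consequently $u$ is continuous, and the maximum is attained by a Borel function $g'=\zeta(g)$.

Take $G,\eta,W'$ independent, and put $X=G+\sqrt s\,\eta$. On $\{G\in D\}$, let $G'=\zeta(G)$ and define $h,W$ by (4) with $(g,g')=(G,G')$. Off this event, set $h=0$.

Gaussian regression gives
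$$\eta=\sqrt s\,(\Sigma+sI)^{-1}X+\tilde\eta,\qquad \tilde\eta\sim\mathcal N\big(0,\ I-s(\Sigma+sI)^{-1}\big),$$
where $\tilde\eta$ is independent of $X$. Define $\tilde W=\tilde\eta h^T+W'(I-hh^T)^{1/2}$. On $\{G\in D\}$, substitution gives
$$W-\beta GG'^T=\tilde W+\beta XX^T+\Delta,$$
where
$$\Delta=\beta\big((\Sigma+sI)^{-1}-I\big)X(G+G')^T+\beta\sqrt s\,\big(\eta G'^T-X\eta^T\big).$$
Set $\Delta=0$ off this event. Since $F\ge0$,
$$\mathbb E\big[u(G)\,\mathbb I\{G\in D\}\big]\le\mathbb E F\big(\operatorname{sym}(\tilde W+\Delta)+\beta XX^T,\ X\big).$$
We now make three replacements on the right side and bound the cost of each in total variation.

*Deleting $\Delta$.* Given $(G,\eta)$, both $X$ and $\Delta$ are fixed, and $\tilde W$ is Gaussian with covariance at least $\frac34I$. By Lemma 6.1(a), the cost is at most $\mathbb E\|\Delta\|_F$. Since $\|(\Sigma+sI)^{-1}-I\|\le2(\theta+s)$,
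$$\mathbb E\|\Delta\|_F\le C\beta d(\theta+\sqrt s)\le C(\sqrt d\,\theta^2+\rho^2).$$
Here we used $\beta d\sqrt s=\sqrt2\,\rho^2$, $\ \beta d\theta\le\sqrt d\,\theta^2+\beta^2d^{3/2}$, and $\beta^2d^{3/2}=2\rho^3$.

*Replacing $\tilde W$ by a standard Gaussian matrix independent of $X$.* Condition on $X$. Then $G$, and hence $h$, is a function of $\tilde\eta$, and $|h|\le6\rho\le1/2$. By Lemma 6.1(a), the law of $\tilde\eta$ is within $3s\sqrt d=3\rho$ of $\mathcal N(0,I)$. After this change of law, Lemma 6.2 applies. The total cost is at most $9\rho$.

*Replacing $X$ by $G$.* The laws $\mathcal N(0,\Sigma+sI)$ and $\mathcal N(0,\Sigma)$ are within $3\rho$.

After these replacements the right side is $\mathbb EF(\Gamma+\beta GG^T,G)$. ∎

**Lemma 6.4 (Approximate sufficiency).** *Let $S$ be the sample covariance of $m$ vectors from $\mathcal N(0,\Sigma)$, independent of $(G,\Gamma)$. Put $Z=S+\beta\Gamma+\beta^2GG^T$, and let $q_Z$ be the conditional density of $G$ given $Z$. Then*
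$$\mathbb E\,\mathrm{TV}\big(q_Z,\ \mathcal N(0,K(Z))\big)\le C\sqrt d\,(\theta^2+d/m).$$

*Proof.* Let $p$ be the smooth positive density of $U=S+\beta\Gamma$ on the symmetric matrices. Then
$$q_Z(x)\propto e^{-x^T\Sigma^{-1}x/2}\,p(Z-\beta^2xx^T),$$
so
$$-\nabla\log q_Z(G)=\big(\Sigma^{-1}+2\beta^2\nabla\log p(U)\big)G.\tag{5}$$

The density of $S$ is proportional to $(\det S)^{(m-d-1)/2}e^{-m\operatorname{tr}(\Sigma^{-1}S)/2}$ on the positive definite cone. Extended by zero, it is continuously differentiable with integrable gradient. The density of $\Gamma$ is proportional to $e^{-\|\Gamma\|_F^2/2}$.

We may differentiate the convolution $p$ through either factor, as in Stam (1959) and Blachman (1965). Since $\beta^2=2/m$, this gives two expressions for the same quantity:
$$\beta^2\nabla\log p(U)=\mathbb E\Big[\Big(1-\frac{d+1}m\Big)S^{-1}-\Sigma^{-1}\,\Big|\,U\Big]=\mathbb E[-\beta\Gamma\mid U].$$
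Insert their sum into (5). The unknown matrix $\Sigma^{-1}$ cancels, leaving
$$-\nabla\log q_Z(G)=\big(2I-U+\mathbb E[\Xi\mid U]\big)G,\qquad \Xi=S^{-1}\Big((S-I)^2-\frac{d+1}mI\Big).$$
Because $K(Z)^{-1}=2I-\bar Z$, we obtain
$$\nabla\log q_Z(G)+K(Z)^{-1}G=\big(Z-\bar Z-\beta^2GG^T-\mathbb E[\Xi\mid U]\big)G.\tag{6}$$

Put $\kappa=\theta^2+d/m$. Lemma 6.1(b) gives $\mathbb E\|S-I\|^8+\mathbb E\|Z-I\|^8\le C\kappa^4$. By Cauchy–Schwarz it also gives $\mathbb E\|\Xi\|^2\le C\kappa^2$. Moreover, $\|Z-\bar Z\|\le\|Z-I\|^2$, and $G$ is independent of $U$. The three terms in (6) therefore have second moments at most
$$\mathbb E\big[\|Z-I\|^4|G|^2\big],\qquad \beta^4\,\mathbb E|G|^6,\qquad \mathbb E\|\Xi\|^2\,\mathbb E|G|^2.$$
Each of these is at most $Cd\kappa^2$. Since $\|K(Z)\|\le2$, Lemma 6.1(c) and Jensen's inequality finish the proof. ∎

*Proof of Theorem 3.1.* If $\rho>1/12$, the bound is trivial for large $C$. If $m>d^3$, it follows from (3), because then $d/\sqrt m\le\rho$. So assume that $d^{-1/2}\le\rho\le1/12$.

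Condition on $\hat\mu$ and $\hat\Sigma_0$, and work in the coordinates of Algorithm 1. Write $\Sigma$ for the true covariance in these coordinates and $\theta=\|\Sigma-I\|$. Suppose first that $\theta\le1/2$. The classifier $\hat f$ is Borel, since its positive region is the sum of a compact set and a closed set.

*From scores to a classifier.* Suppose that $g,g'\in D$ and that the sets $\hat\mu+g+B$ and $-\hat\mu+g'+B$ intersect. They still intersect after a common translation by $\sqrt s\,\eta$. Any classifier mislabels the common point for one of the two labels. Hence, for all $Z$ and $\eta$,
$$L_{+1}(Z,g+\sqrt s\,\eta)+L_{-1}(Z,g'+\sqrt s\,\eta)\ge1.$$
Take $Z=S+\beta Y_{g,g'}=S+\beta Y_{g',g}$ and average. This yields
$$u_{+1}(g)+u_{-1}(g')\ge1.\tag{7}$$

By construction, $\hat f$ is robustly correct at the positive example $\hat\mu+g$ whenever $g\in D$ and $u_{+1}(g)\le\tau$. By (7), it is robustly correct at the negative example $-\hat\mu+g'$ whenever $g'\in D$ and $u_{-1}(g')<1-\tau$. Averaging over $\tau$ gives
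$$\mathbb E_\tau R_{\hat\mu,\Sigma}(\hat f)\le\mathbb P(G\notin D)+\frac12\sum_y\mathbb E_G\big[u_y(G)\,\mathbb I\{G\in D\}\big].$$
Chebyshev's inequality gives $\mathbb P(G\notin D)\le1/d\le\rho$.

For each fixed $S$, apply Lemma 6.3 with $F(Y,x)=L_y(S+\beta Y,x)$, and then average over $S$. With $Z$ as in Lemma 6.4,
$$\mathbb E R_{\hat\mu,\Sigma}(\hat f)\le\frac12\sum_y\mathbb E L_y(Z,G)+C(\rho+\sqrt d\,\theta^2).\tag{8}$$

*Comparison with the optimum.* Let $e$ be the bound in Lemma 6.4, and let $f$ be any fixed classifier. Then
$$\frac12\sum_y\mathbb E L_y(Z,G)\le\mathbb E R_{\hat\mu,K(Z)}(f_{\hat\mu,K(Z)})+e\le\mathbb E R_{\hat\mu,K(Z)}(f)+e+\frac1n\le R_{\hat\mu,\Sigma}(f)+2e+\frac1n.$$
The last step uses Lemma 6.4 again, together with the fact that $q_Z$ averages to $\mathcal N(0,\Sigma)$. Take the infimum over $f$ and use (8):
$$\mathbb E\big[R_{\hat\mu,\Sigma}(\hat f)\,\big|\,\hat\mu,\hat\Sigma_0\big]\le R^*_{\hat\mu,\Sigma}+C(\rho+\sqrt d\,\theta^2).$$
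For $C\ge4$, this inequality also holds trivially when $\theta>1/2$.

*Removing the conditioning.* The variable $\theta$ has the law of $\|S_0^{-1}-I\|$, with $S_0$ as in Lemma 6.1(b). Since $\|S_0^{-1}-I\|\le\|S_0^{-1}\|\,\|S_0-I\|$, we have
$$\sqrt d\,\mathbb E\theta^2\le Cd^{3/2}/m=C\rho^3.$$
Finally, by (1), replacing $\hat\mu$ with $\mu$ in the two risks costs at most $\sqrt{d/n}\le\rho$ in expectation. ∎

### 6.2 Proof of Theorem 4.1

We first treat $\varepsilon=\infty$. Put $\gamma=\delta/10$ and $\lambda=\sqrt{\log(1/\gamma)}$. Throughout, $k$ is sufficiently large in terms of $\delta$. Define $a_\pm$ by
$$\Phi(a_\pm)=\tfrac34\pm\lambda/\sqrt k.$$
Then $(a_+/a_-)^2\le1+C_1\lambda/\sqrt k$ for a universal constant $C_1$.

*The instances.* Let $p=d-6k$, so that $p\ge d/2\ge6k$. Fix a $(p+2k)\times p$ matrix $V$ in which any $p$ rows are linearly independent, such as a Vandermonde matrix with distinct nodes. This is a real error-correcting code in the sense of Candès and Tao (2005).

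For $A\in\mathbb R^{4k\times p}$ and a small $\omega>0$, let $x=(u,v)$ with
$$u=y\,a_+\mathbf 1+At+e,\qquad v=Vt+\omega e'.$$
Here $t,e,e'$ are independent standard Gaussian vectors. This is a conditional Gaussian model with the fixed mean $\mu=(a_+\mathbf 1,0)$ and a positive definite covariance $\Sigma_A$.

If $\|A\|\le3$, then $y\mathbf 1^Tu$ has mean $4ka_+$ and variance at most $40k$. Hence $\operatorname{sgn}(\mu^Tx)$ has standard error at most $\bar\Phi(a_+\sqrt{2k/5})\le\delta$.

*The oracle succeeds.* Given an attacked input $(\tilde u,\tilde v)$, let $(\hat t,\hat b)$ minimize $|\tilde v-V\hat t-\hat b|$ subject to $\|\hat b\|_0\le k$. If $b$ is the actual perturbation of $v$, then
$$|V(\hat t-t)+\hat b-b|\le2\omega|e'|.$$
At least $p$ coordinates lie outside the supports of $b$ and $\hat b$. Restricting to them gives $|\hat t-t|\le C_V\,\omega|e'|$, where $C_V$ depends only on $V$.

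The oracle takes a majority vote over the signs of the coordinates of $\tilde u-A\hat t$. If $\|A\|\le3$, this vote is correct under every attack as soon as more than $3k$ indices satisfy
$$a_++ye_i>3C_V\,\omega|e'|.$$
As $\omega\to0$, the number of such indices converges to a $\mathrm{Bin}(4k,\frac34+\lambda/\sqrt k)$ variable. By Hoeffding's inequality, this variable is at most $3k$ with probability at most $e^{-8\lambda^2}\le\gamma$. We can therefore fix $\omega$ so that $R^*_{\mu,\Sigma_A}\le2\gamma$ whenever $\|A\|\le3$.

*The learner faces more noise.* Give $A$ independent $\mathcal N(0,1/p)$ entries. By Lemma 6.1(b), $\mathbb P(\|A\|>3)\le\gamma$. Reveal the latent training vectors $t_1,\dots,t_n$ to the learner, which can only help it.

Under the posterior, the rows of $A$ are independent Gaussian vectors with common covariance
$$Q=\Big(pI+\sum_it_it_i^T\Big)^{-1}.$$
Let $\bar A$ be the posterior mean. Given the training data and the test variables $(y,t,e')$,
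$$u\sim\mathcal N\big(y\,a_+\mathbf 1+\bar At,\ \sigma^2I\big),\qquad\sigma^2=1+t^TQt.$$
By Cauchy–Schwarz,
$$t^TQt\ge\frac{|t|^4}{t^TQ^{-1}t}=\frac{|t|^2}{p+\sum_i\langle t_i,t/|t|\rangle^2}.$$
By Chebyshev's and Markov's inequalities, with probability at least $1-2\gamma$ we have $|t|^2\ge p/2$ and the sum in the denominator is at most $n/\gamma$. On this event,
$$\sigma^2-1\ge\tfrac14\min(1,\gamma p/n).$$
Take $c_\delta=\gamma/(8C_1\lambda)$. The right side is then at least $C_1\lambda/\sqrt k$, so $a_+/\sigma\le a_-$.

*The attack.* Given the training data, couple test points $x^+$ and $x^-$ from the two predictive class distributions as follows. Use the same $(t,e')$ for both. Then couple the coordinates of $u$ independently and maximally. This is the coordinatewise attack of Delgosha et al. (2021), written as a coupling.

On the event above, each of the $4k$ coordinates differs with probability
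$$2\Phi(a_+/\sigma)-1\le\tfrac12-2\lambda/\sqrt k.$$
Hoeffding's inequality shows that, with total probability at least $1-3\gamma$, the two points differ in at most $2k$ coordinates. In that case $x^++B$ and $x^-+B$ intersect. Therefore
$$\mathbb E_A\mathbb E R_{\mu,\Sigma_A}(\hat f)=\tfrac12\,\mathbb E\big[\ell(\hat f;x^+,+1)+\ell(\hat f;x^-,-1)\big]\ge\tfrac12(1-3\gamma).$$
Since $\mathbb P(\|A\|>3)\le\gamma$, some $A$ with $\|A\|\le3$ gives expected risk at least $1/2-3\gamma$.

For finite $\varepsilon$, multiply all features by a constant small enough that $\|x^+-x^-\|_\infty\le\varepsilon$ with probability at least $1-\gamma$. The bounds on the oracle risk and the standard error are unaffected. The lower bound decreases by at most $\gamma$, so it remains above $1/2-\delta$. ∎

## A Proof of Theorem 5.1

For the analysis, choose coordinates in which $\Sigma=I$. Put $E=\hat\Sigma_1-I$ and $\pi_0=\mathbb P(\|E\|>t)\le2e^{-cmt^2}$.

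Condition on $\hat\mu$ and $\hat\Sigma_0$. Except with probability $\pi_0$, we have $\|\hat\Sigma_0-I\|\le t$, and hence
$$(1+3t)I\preceq K\preceq(1+7t)I.$$
We show that on this event the law of $G+\xi$, averaged over $\hat\Sigma_1$, is close to $\mathcal N(0,K)$.

Given $E$ with $\|E\|\le t$, we have $G+\xi\sim\mathcal N(0,K-E)$. Let $\varphi_M$ be the density of $\mathcal N(0,M)$, let $\nu=\chi^2_m/m-1$, and define
$$q=\mathbb E\big[\mathbb I\{\|E\|\le t\}\,\varphi_{K-E}\big],\qquad q'=\mathbb E\big[\mathbb I\{|\nu|\le t\}\,\varphi_{K-\nu I}\big].$$
All covariances in these two mixtures lie between $I$ and $2I$.

For each fixed $w$, the variable $w^TEw$ has the law of $\nu|w|^2$. So the Fourier transform of $q'$ at $w\neq0$ equals
$$\mathbb E\big[\mathbb I\{|w^TEw|\le t|w|^2\}\,e^{-w^T(K-E)w/2}\big].$$
This differs from the Fourier transform of $q$ by at most $\pi_0e^{-|w|^2/2}$. Fourier inversion gives $|q-q'|\le(2\pi)^{-d/2}\pi_0$.

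Both $q$ and $q'$ also lie between $0$ and $(2\pi)^{-d/2}e^{-|x|^2/4}$. Taking the geometric mean of the two bounds on $|q-q'|$ and integrating, we get
$$\|q-q'\|_1\le(2\pi)^{-d/2}\sqrt{\pi_0}\int e^{-|x|^2/8}dx=2^d\sqrt{\pi_0}\le Ce^{-cnt^2}.$$
The last step uses $nt^2\ge Cd$.

By Lemma 6.1(a),
$$\|q'-\varphi_K\|_1\le\pi_0+3\sqrt d\,\mathbb E|\nu|\le\pi_0+C\sqrt{d/n}.$$
The law of $G+\xi$ differs from $q$ by a measure of mass $\pi_0$. It is therefore within $e:=C\sqrt{d/n}+Ce^{-cnt^2}$ of $\mathcal N(0,K)$.

Because the adversary is additive,
$$\mathbb E R_{\hat\mu,I}(\hat f_t)=\mathbb E\,\ell(f_{\hat\mu,K};\,y\hat\mu+G+\xi,\,y)\le R^*_{\hat\mu,K}+\frac1n+e.$$
Next, $R^*_{\hat\mu,K}\le R^*_{\hat\mu,K'}$ whenever $K\preceq K'$. To see this, translate any classifier by an independent $\mathcal N(0,K'-K)$ vector. Its average risk under $K$ equals its original risk under $K'$.

Apply this with $K'=(1+7t)I$. Then use (1) to replace $\hat\mu$ by $\mu$, and add the probability $\pi_0$ of the excluded event. ∎

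## B Proof of Proposition 5.2

Put $p=\lceil d/2\rceil$ and $q=\lfloor d/2\rfloor-1$. In an orthonormal eigenbasis of $J$, write $x=(v,u_0,u)\in\mathbb R^p\times\mathbb R\times\mathbb R^q$, so that $Jx=(v,-u_0,-u)$.

For a large constant $L$, consider the model
$$u_0=yL+e_0,\qquad u=Av+e,$$
where $v,e_0,e$ are independent and standard Gaussian. Give $A$ independent $\mathcal N(0,\alpha)$ entries, with $\alpha=L^2/(pq)$.

The classifier $\operatorname{sgn}(u_0\langle u,Av\rangle)$ is invariant under $J$. Its robust risk is therefore at most $\bar\Phi(L)+\mathbb E_v\bar\Phi(|Av|)$. Under the prior, $|Av|\to L$ in probability as $d\to\infty$. So the prior mean of the optimal risk is at most $3\bar\Phi(L)$ for large $d$.

Under the posterior, the rows of $A$ are independent with covariance
$$Q=\Big(\alpha^{-1}I+\sum_iv_iv_i^T\Big)^{-1}\succeq\alpha I-\alpha^2\sum_iv_iv_i^T.$$
Hence the posterior mean $\bar A$ satisfies
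$$\mathbb E\|\bar A\|_F^2=q\,\mathbb E\operatorname{tr}(\alpha I-Q)\le\alpha^2npq=\frac{L^4n}{pq}.$$

Let the adversary flip exactly the negative examples. The pair $(v,u_0)$ then has the same law in both classes. Given this pair and the training data, the last block has predictive law $\mathcal N\big(y\bar Av,(1+v^TQv)I\big)$.

By Lemma 6.1(a), the expected total variation distance between the two attacked classes is at most $\mathbb E|\bar Av|\le L^2\sqrt{n/(pq)}$. Every learner therefore has prior-averaged excess risk at least
$$\frac12-\frac{L^2}{2}\sqrt{\frac n{pq}}-3\bar\Phi(L).$$
Choose $L$ large and then $c_\delta$ small. ∎

The classical lower bound of order $d$ in the table of Section 5 follows from the same calculation. Take $B=\{0\}$, $\Sigma=I$ and the prior $\mu\sim\mathcal N(0,L^2I/d)$. The mean optimal risk tends to $\bar\Phi(L)$, while every learner has mean risk at least $\frac12-\frac12L^2\sqrt{n/d}$.
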